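# Contiguity Formulations with Vanishing Error for Political Districting on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validi, Buchanan, and Lykhovyd (2022) ranked four contiguity formulations for the Hess districting model and showed that their length-bounded cut model, LCUT, is the strongest. We extend this ranking for planar contiguity graphs and make it quantitative. The *contiguity error* of a formulation measures, coordinate by coordinate, how far its fractional districts can be from mixtures of connected sets. LCUT has error at least $1/12$ on an instance with eight vertices. For every integer $q\ge2$, we give a linear formulation that is strictly stronger than LCUT and has error at most $1/q$ on every planar instance. Its size is $2^{O(q)}n^2U^2+O(n^3U)$, where $n$ is the number of vertices and $U$ is the population upper bound. A variant of size $2^{O(q)}n^4$ has the same error bound for arbitrary populations, although it need not imply LCUT. The dependence on $q$ is optimal up to the constant in the exponent: on some planar instances with $O(q^2)$ vertices and districts, every linear or semidefinite formulation with error at most $1/q$ has size $2^{\Omega(q)}$. Thus, the best worst-case error attainable in polynomial size on planar graphs is $\Theta(1/\log n)$.

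**Keywords:** political districting • contiguity • extended formulation • set partitioning • planar graph • treewidth

## 1. Introduction

A districting plan divides a state into $k$ contiguous districts of roughly equal population. Two kinds of integer programs are widely used to find one. The model of Hess et al. (1965) assigns land parcels to district centers. It is small, but contiguity must be added to it. The set partition model (Garfinkel and Nemhauser 1970, Mehrotra et al. 1998) has a variable for every feasible district. It is exponentially large, but even its fractional solutions are made of contiguous districts.

Validi et al. (2022) compared four ways of adding contiguity to the Hess model: two flow models, SHIR and MCF, and two cut models, CUT and LCUT. Their main theorem orders the linear programming (LP) relaxations as

$$\mathcal P_{\rm LCUT}\subseteq\mathcal P_{\rm CUT}=\operatorname{proj}_x\mathcal P_{\rm MCF}\subseteq\operatorname{proj}_x\mathcal P_{\rm SHIR},\tag{1}$$

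where both inclusions can be strict. The contiguity constraints of all four models treat one center at a time. The strongest model of this kind is the set partition relaxation $\mathcal P_{\rm SP}$. The ranking (1) does not say how close a model of manageable size can come to it.

We study this question through the contiguity error, defined in Section 2.4. A formulation has error at most $\varepsilon$ if each of its fractional districts agrees with some mixture of connected sets to within $\varepsilon$ at every vertex. The set partition model has error zero. We consider two further models:

1. LMCF, a population-indexed flow model of a standard type, which implies LCUT; and
2. CORR($q$), a new model for planar graphs that strengthens LMCF. It selects $q$ disjoint vertex sets, called corridors. For each corridor, it describes exactly the mixtures of districts that would be contiguous if they could pass through that corridor freely.

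Theorem 1 extends (1) to

$$\mathcal P_{\rm SP}\subseteq\operatorname{proj}_x\mathcal P_{{\rm CORR}(q)}\subseteq\mathcal P_{\rm LCUT}$$

and shows that CORR($q$) has error at most $1/q$. In contrast, LCUT and LMCF can have error at least $1/12$. When $q\ge k/\varepsilon$, every fractional solution of CORR($q$) yields a fractional set partition solution in which the coverage and population upper bounds are relaxed by a factor $1+\varepsilon$.

The size of CORR($q$) is $2^{O(q)}$ times a polynomial in $n$ and $U$ (Theorem 2). On planar instances in which the number of districts may grow, no linear or semidefinite formulation attains error $1/q$ with $2^{o(q)}$ in place of $2^{O(q)}$ (Theorem 3). This includes formulations that couple different centers. Our results are theoretical, and we report no experiments.

## 2. Background and Literature Review

### 2.1. Models for Contiguity

SHIR goes back to Shirabe (2009), and CUT was applied to districting by Oehrlein and Haunert (2017). MCF and LCUT are due to Validi et al. (2022). Later work has addressed linear-size formulations for planar graphs (Zhang et al. 2024), formulations for the $p$-regions problem (Faber et al. 2026), and inexact constraints that exclude some contiguous plans (Jolly and Buchanan 2026). For a single connected subgraph, Rehfeldt et al. (2022) compare vertex separator models with models based on directed cuts. We know of no earlier contiguity formulation of polynomial or pseudo-polynomial size whose error has been shown to tend to zero on all planar graphs.

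### 2.2. Techniques for Planar Graphs

Our construction combines several established ideas. Grouping the layers of a planar graph by residue classes is due to Baker (1994). Klein (2008) contracted classes of edges to preserve connectivity, and the vertex version that we use is due to Marx et al. (2022). Dorn et al. (2010) used noncrossing partitions to obtain single-exponential dynamic programs for planar connectivity problems. Cohen-Addad et al. (2020) gave dynamic programs for districting on planar graphs of small branchwidth. Martin et al. (1990) showed how to convert dynamic programs into LPs.

The closest LP approximation results that we know concern local constraints. For example, Magen and Moharrami (2009) showed that the Sherali–Adams hierarchy approximates maximum stable set on minor-free graphs.

Our lower bound rests on a recent theorem of Pelleriti and Pokutta (2026) and on the crossover gadget of Garey et al. (1976). It follows a strategy that Marx (2007) used to bound the running time of planar approximation schemes: planarize a hard instance with a linear gap at quadratic cost. Passing from vertex covers to connected sets is in the spirit of Garey and Johnson (1977).

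### 2.3. Notation and Problem Definition

An instance consists of a connected simple graph $G=(V,E)$ with $n\ge2$ vertices, a number of districts $k$, integer bounds $L\le U$ with $U\ge1$, and integer populations $0\le p_v\le U$. The instance is *planar* if $G$ is planar.

We write $p(D)=\sum_{v\in D}p_v$, and $\chi^D$ denotes the indicator vector of $D$. A vertex set is *connected* if it induces a connected subgraph. Let $\mathcal C_b$ be the family of connected sets containing $b$, and let

$$\mathcal D_b:=\{D\in\mathcal C_b\mid L\le p(D)\le U\}.$$

A *feasible plan* is a partition of $V$ into $k$ sets, each of which has a designated center $b$ and belongs to $\mathcal D_b$.

### 2.4. The Hess, LCUT, and Set Partition Models

The variable $x_{vb}$ indicates that vertex $v$ is assigned to center $b$. The polytope $\mathcal P_{\rm HESS}$ consists of the $x\in\mathbb R_+^{V\times V}$ that satisfy, for all $v,b\in V$,

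$$\sum_{j\in V}x_{vj}=1,\qquad\sum_{j\in V}x_{jj}=k,\qquad Lx_{bb}\le\sum_{i\in V}p_ix_{ib}\le Ux_{bb},\qquad x_{vb}\le x_{bb}.$$

If it is nonempty, summing the population constraints gives $p(V)\le kU$.

For distinct $a$ and $b$, a set $C\subseteq V\setminus\{a,b\}$ is a *length-$U$ $a,b$-separator* if it meets every $a,b$-path of population at most $U$. The polytope $\mathcal P_{\rm LCUT}$ is obtained from $\mathcal P_{\rm HESS}$ by imposing

$$x_{ab}\le\sum_{c\in C}x_{cb}\tag{2}$$

for all such triples. The polytope $\mathcal P_{\rm CUT}$ imposes (2) only when $C$ meets every $a,b$-path.

Write $x_{\cdot b}=(x_{vb})_{v\in V}$. In these variables, the set partition relaxation is

$$\mathcal P_{\rm SP}:=\{x\in\mathcal P_{\rm HESS}\mid x_{\cdot b}\in\operatorname{cone}\{\chi^D\mid D\in\mathcal D_b\}\text{ for all }b\in V\}.$$

By a *formulation* we mean a polyhedron or spectrahedron, possibly with auxiliary variables, whose projection onto $x$ lies in $\mathcal P_{\rm HESS}$ and contains every feasible plan. It is *correct* if every binary point of the projection is a feasible plan. Our upper bounds on size count all variables and constraints. Our lower bounds count only the inequalities or, in the semidefinite case, the order of the matrix.

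**Definition 1** (Contiguity Error). The error of $x\in\mathcal P_{\rm HESS}$ is the least $\varepsilon\ge0$ such that, for each $b\in V$, there are weights $\lambda_D\ge0$, $D\in\mathcal C_b$, with

$$\sum_D\lambda_D=x_{bb}\qquad\text{and}\qquad\Big|\sum_{D\ni v}\lambda_D-x_{vb}\Big|\le\varepsilon x_{bb}\quad\forall v\in V.$$

The error of a formulation is the supremum of the errors of the points in its projection.

Every point has error at most $1/2$, as one sees by giving equal weights to $\{b\}$ and $V$. The definition places no population bounds on the sets $D$, which makes our lower bounds stronger. Our upper bounds control the populations as well.

## 3. Contiguity Models

### 3.1. LMCF

The first model applies the usual layered graph construction (Gouveia et al. 2019) to MCF. For each ordered pair of distinct vertices $a,b$, form a network with nodes $(v,\ell)$, where $v\in V$ and $\ell\in\{0,\dots,U\}$. It has an arc from $(u,\ell)$ to $(v,\ell+p_v)$ whenever $\{u,v\}\in E$, $u\ne a$, $v\ne b$, and $\ell+p_v\le U$. Let $f^{ab}$ be a nonnegative flow on this network, and let $\delta^+$ and $\delta^-$ denote the arcs leaving and entering a node. The constraints are as follows.

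$$x\in\mathcal P_{\rm HESS},\tag{3a}$$

$$f^{ab}(\delta^+(b,p_b))=x_{ab},\tag{3b}$$

$$f^{ab}(\delta^+(v,\ell))=f^{ab}(\delta^-(v,\ell))\qquad\forall(v,\ell)\ne(b,p_b)\text{ with }v\ne a,\tag{3c}$$

$$\sum_{\ell=0}^Uf^{ab}(\delta^-(v,\ell))\le x_{vb}\qquad\forall v\in V\setminus\{a,b\}.\tag{3d}$$

Constraints (3b) and (3c) send $x_{ab}$ units from $b$ to $a$ along walks of population at most $U$. Constraints (3d) limit the flow through $v$ by its assignment to $b$. We denote the resulting polyhedron by $\mathcal P_{\rm LMCF}$. On planar instances it has size $O(n^3U)$.

### 3.2. CORR

Fix a plane drawing of $G$ and an integer $q\ge1$. The *layer* $\Lambda_j$ is the set of vertices on the outer face of $G-(\Lambda_1\cup\dots\cup\Lambda_{j-1})$. Group the layers into $2q$ classes according to the residue of $j$ modulo $2q$.

The *corridors* $Z_1,\dots,Z_q$ are the $q$ classes of least population, with ties broken in favor of empty classes. They are pairwise disjoint, and

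$$p(Z_i)\le p(V)/q\qquad\text{for }i=1,\dots,q.\tag{4}$$

**Definition 2** (Corridor Graph). Let $G/Z_i$ be the simple graph obtained by contracting each component $K$ of $G[Z_i]$ to a new vertex $h_K$, called its *hub*. The corridor graph $\Gamma_i$ is obtained from $G/Z_i$ by attaching each $v\in K$ to $h_K$ as a leaf, for every $K$. Hubs have population zero, and all other vertices keep their populations.

Thus, $\Gamma_i$ is connected and planar, has at most $2n$ vertices, and contains every vertex of $V$. A district in $\Gamma_i$ can pass through a corridor without absorbing its population.

For a graph $\Gamma$ with vertex populations and a vertex $b$, define

$$\mathcal K(\Gamma,b):=\operatorname{cone}\{\chi^S\mid S\text{ is connected in }\Gamma,\ b\in S,\ L\le p(S)\le U\}.$$

The model CORR($q$) is

$$(x,f)\in\mathcal P_{\rm LMCF},\tag{5a}$$

$$y^{bi}\in\mathcal K(\Gamma_i,b)\qquad\forall b\in V,\ i=1,\dots,q,\tag{5b}$$

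$$y^{bi}_v=x_{vb}\qquad\forall v,b\in V,\ i=1,\dots,q,\tag{5c}$$

with $x$ binary. We denote its LP relaxation by $\mathcal P_{{\rm CORR}(q)}$. Constraints (5b) are written as linear systems by the following proposition, which is proved in Appendix A.

**Proposition 1.** *Let $\Gamma$ be a connected simple planar graph with $N\ge2$ vertices, treewidth at most $\omega$, and nonnegative integer populations. For every vertex $b$, real $L$, and integer $U\ge1$, the cone $\mathcal K(\Gamma,b)$ has an extended formulation of size $2^{O(\omega)}NU^2$. It can be constructed in time polynomial in this bound and the input length.*

## 4. Analysis of the Formulations

### 4.1. Formulation Strength

Our main theorem places CORR($q$) in the ranking (1) and bounds its error.

**Theorem 1.** *The following hold for planar instances of districting.*

*(a) For every $q\ge1$,*
$$\mathcal P_{\rm SP}\subseteq\operatorname{proj}_x\mathcal P_{{\rm CORR}(q)}\subseteq\mathcal P_{\rm LCUT}.$$
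*The first inclusion is an equality if the drawing of $G$ has at most $q$ layers.*

*(b) Let $x\in\operatorname{proj}_x\mathcal P_{{\rm CORR}(q)}$ and $b\in V$. There are weights $\lambda^b_D\ge0$, supported on sets $D\in\mathcal C_b$ with $L\le p(D)\le(1+k/q)U$, such that*
$$\sum_D\lambda^b_D=x_{bb}\qquad\text{and}\qquad x_{vb}\le\sum_{D\ni v}\lambda^b_D\le x_{vb}+\frac{x_{bb}}q\quad\forall v\in V.\tag{6}$$
*In particular, CORR($q$) has error at most $1/q$.*

*(c) There is a feasible instance with eight vertices on which LCUT and LMCF have error at least $1/12$, whereas CORR($q$) has error zero for every $q\ge2$. Hence, the second inclusion in (a) can be strict for every $q\ge2$.*

**Proof.** The three parts are established in Lemmas 1, 2, and 3, respectively. □

**Lemma 1.** *We have $\mathcal P_{\rm SP}\subseteq\operatorname{proj}_x\mathcal P_{{\rm CORR}(q)}\subseteq\operatorname{proj}_x\mathcal P_{\rm LMCF}\subseteq\mathcal P_{\rm LCUT}$. The first inclusion is an equality if there are at most $q$ layers.*

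**Proof.** Let $x\in\mathcal P_{\rm SP}$, and write $x_{\cdot b}=\sum_{D\in\mathcal D_b}\lambda_D\chi^D$.

To construct $f^{ab}$, choose a simple $b,a$-path inside each $D$ that contains $a$. This path has population at most $U$, so it lifts to the network of Section 3.1. Send $\lambda_D$ units along the lift. Constraints (3b) and (3c) hold. So does (3d), because the path enters only vertices of $D$, each at most once.

To construct $y^{bi}$, let $S_D$ consist of $D$ and the hubs $h_K$ with $K\cap D\ne\emptyset$. The image of $D$ in $G/Z_i$ is connected, and $S_D$ is this image together with some adjacent leaves. Thus, $S_D$ is connected in $\Gamma_i$. It also satisfies $S_D\cap V=D$ and $p(S_D)=p(D)$. Hence, $y^{bi}:=\sum_D\lambda_D\chi^{S_D}$ satisfies (5b) and (5c). This proves the first inclusion. The second holds by (5a).

For the third, let $(x,f)\in\mathcal P_{\rm LMCF}$, and let $C$ be a length-$U$ $a,b$-separator. Decompose $f^{ab}$ into cycles and into paths from $(b,p_b)$ to nodes $(a,\ell)$. The paths have total value $x_{ab}$. Each projects to a $b,a$-walk in $G$ whose population, counted with multiplicity, is at most $U$. The walk contains a simple $b,a$-path of population at most $U$, so it meets $C$. Therefore,

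$$x_{ab}\le\sum_{c\in C}\sum_{\ell=0}^Uf^{ab}(\delta^-(c,\ell))\le\sum_{c\in C}x_{cb}.$$

Finally, if there are at most $q$ layers, then at least $q$ classes are empty. All corridors are then empty and $\Gamma_i=G$. In this case, (5b) and (5c) give $x\in\mathcal P_{\rm SP}$. □

**Lemma 2.** *Every $x\in\operatorname{proj}_x\mathcal P_{{\rm CORR}(q)}$ has weights as described in Theorem 1(b).*

**Proof.** Fix $b$ and $i$. By (5b), we can write $y^{bi}=\sum_S\mu^i_S\chi^S$, where $\mu^i\ge0$ and each $S$ is connected in $\Gamma_i$, contains $b$, and has population in $[L,U]$. By (5c),

$$\sum_{S\ni v}\mu^i_S=x_{vb}\quad\forall v\in V,\qquad\text{and so}\qquad\sum_S\mu^i_S=x_{bb}.$$

Expand the hubs of $S$ by setting

$$\bar S:=(S\cap V)\cup\bigcup_{h_K\in S}K.$$

We claim that $\bar S$ is connected in $G$. This is clear if $S=\{b\}$. Otherwise, each vertex of $S\cap Z_i$ is a leaf of $\Gamma_i$ whose hub lies in $S$. Removing these leaves gives a nonempty connected set in $G/Z_i$. The set $\bar S$ is its preimage under the contraction, so $\bar S$ is connected.

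Moreover, $S\cap V\subseteq\bar S\subseteq(S\cap V)\cup Z_i$. By (4) and $p(V)\le kU$, this gives

$$L\le p(\bar S)\le U+p(Z_i)\le(1+k/q)U.$$

It also gives the coordinatewise inequalities

$$x_{\cdot b}\le\sum_S\mu^i_S\chi^{\bar S}\le x_{\cdot b}+x_{bb}\chi^{Z_i}.\tag{7}$$

Now set $\lambda^b_D:=\frac1q\sum_{i=1}^q\sum_{S:\bar S=D}\mu^i_S$. Each vertex lies in at most one corridor, so averaging (7) over $i$ gives (6). □

The next example adapts the familiar odd cycle gap example for Steiner tree relaxations (cf. Chopra and Rao 1994).

**Lemma 3.** *There is a feasible planar instance with $n=8$ and $k=2$ on which LMCF, and hence LCUT, has error at least $1/12$. On this instance, $\operatorname{proj}_x\mathcal P_{{\rm CORR}(q)}=\mathcal P_{\rm SP}$ for every $q\ge2$.*

**Proof.** Take a six-cycle $s_1,t_1,s_2,t_2,s_3,t_3$. Place a vertex $b$ inside it and a vertex $b'$ outside it, and join both to $s_1,s_2,s_3$. Let $p_{b'}=4$, and give every other vertex population one. Set $L=5$ and $U=6$. The set $\{b',s_3\}$ and its complement form a feasible plan.

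Let $x$ have the nonzero entries

$$x_{bb}=x_{b'b'}=x_{t_jb}=1,\qquad x_{s_jb}=x_{s_jb'}=\tfrac12\qquad(j=1,2,3).$$

Both fractional districts have population $11/2$, and $x\in\mathcal P_{\rm HESS}$. For each pair $(t_j,b)$, send half a unit along each of the two two-edge paths from $b$ to $t_j$. For each pair $(s_j,b)$ or $(s_j,b')$, send half a unit along the direct edge. These paths have population at most five, and the flows satisfy (3).

Let $\varepsilon$ be the error of $x$. There is then a random set $D\in\mathcal C_b$ that contains each $t_j$ with probability at least $1-\varepsilon$ and each $s_j$ with probability at most $1/2+\varepsilon$. If $D$ contains zero, one, two, or three of the $s_j$, then it contains at most zero, two, three, or three of the $t_j$, respectively. Thus,

$$|D\cap\{t_1,t_2,t_3\}|\le1+|D\cap\{s_1,s_2,s_3\}|.$$

Taking expectations gives $3(1-\varepsilon)\le1+3(1/2+\varepsilon)$, so $\varepsilon\ge1/12$.

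Every cycle of $G$ contains at least two of the $s_j$. In any drawing, the outer boundary contains a cycle, so deleting $\Lambda_1$ leaves a forest. There are therefore at most two layers, and Lemma 1 gives the last assertion. □

**Remark 1.** The point in Lemma 3 also satisfies the directed cut model. For each center $b$, that model asks for arc capacities whose total into each $v\ne b$ is $x_{vb}$ and that support a flow of value $x_{vb}$ from $b$ to $v$. Capacity $1/2$ on each arc used for that center above suffices. These constraints are valid for $\mathcal P_{\rm SP}$, so they can be added to CORR($q$) without affecting Theorem 1.

Theorem 1 also compares LP bounds. Given penalties $w_{vb}\ge0$, let $z(q)$ be the minimum of $\sum_{v,b}w_{vb}x_{vb}$ over $\mathcal P_{{\rm CORR}(q)}$. Define

$$z_{\rm SP}(\varepsilon):=\min\Big\{\sum_{b,D}\lambda^b_D\sum_{v\in D}w_{vb}\ \Big|\ \lambda\ge0,\ \ \sum_{b,D}\lambda^b_D=k,\ \ 1\le\sum_b\sum_{D\ni v}\lambda^b_D\le1+\varepsilon\ \ \forall v\Big\},$$

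where $D$ ranges over the sets in $\mathcal C_b$ with $L\le p(D)\le(1+\varepsilon)U$. Infeasible programs have value $+\infty$. The usual set partition bound is $z_{\rm SP}(0)$.

**Corollary 1.** *Let $\bar w:=\max_b\sum_vw_{vb}$. For every planar instance, $\varepsilon>0$, and $q\ge k/\varepsilon$,*
$$z_{\rm SP}(\varepsilon)-\varepsilon\bar w\le z(q)\le z_{\rm SP}(0).$$

**Proof.** The upper bound holds by Theorem 1(a). For the lower bound, apply Theorem 1(b) to an optimal $x$. Summing (6) over $b$ shows that the weights total $k$ and that each vertex has coverage between $1$ and $1+k/q$. Their cost is at most $z(q)+\sum_bx_{bb}\bar w/q=z(q)+k\bar w/q$. □

### 4.2. Formulation Correctness and Size

**Theorem 2.** *On planar instances, CORR($q$) is correct and has size $2^{O(q)}n^2U^2+O(n^3U)$. It can be constructed in time polynomial in this bound.*

**Proof.** Every feasible plan lies in $\mathcal P_{\rm SP}$, and every binary point of $\mathcal P_{\rm CUT}$ is a feasible plan (Validi et al. 2022, theorem 2). Correctness follows from (1) and Theorem 1(a). For the size and construction time, apply Proposition 1 and Lemma 4 below to the $nq$ cones in (5b). □

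The following lemma is, apart from the constant and the added leaves, a special case of the contraction decomposition of Marx et al. (2022). We include a proof for our choice of corridors.

**Lemma 4.** *Each $\Gamma_i$ has treewidth at most $6q+2$.*

**Proof.** Let $G_j$ be the subgraph induced by $\Lambda_j\cup\Lambda_{j+1}\cup\cdots$. We use two properties of the layers.

- Adjacent vertices lie in the same or consecutive layers. Indeed, deleting a vertex of the outer face puts its remaining neighbors on the outer face.
- For each component $F$ of $G_j$, the set $V(F)\cap\Lambda_j$ is empty or connected. Indeed, if it is nonempty, it is the vertex set of the outer boundary walk of $F$.

Suppose that $Z_i$ consists of the layers congruent to $r$ modulo $2q$, where $1\le r\le2q$. We cover $G$ by *pieces*. The first piece is $G[\Lambda_1\cup\dots\cup\Lambda_r]$. Then, for $j=r,r+2q,\dots$ in turn, each component $F$ of $G_j$ gives the piece induced by $V(F)\cap(\Lambda_j\cup\dots\cup\Lambda_{j+2q})$.

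By the first property, every edge lies in a piece. Each piece has at most $2q+1$ layers. A plane graph with at most $h$ layers has treewidth at most $3h-1$ (Bodlaender 1998), so each piece has treewidth at most $6q+2$.

Because $2q\ge2$, each component of $G[Z_i]$ lies in one layer. It is therefore contained in, or disjoint from, each piece. Contracting these components does not increase the treewidth of any piece.

The piece associated with $j$ and $F$ meets the earlier pieces only in $V(F)\cap\Lambda_j$. By the second property, this set contracts to at most one vertex. Thus, $G/Z_i$ is built by gluing graphs of treewidth at most $6q+2$ along at most one vertex at a time. Such gluing preserves the bound, as does attaching leaves. □

The bound in Theorem 2 is pseudo-polynomial. Rounding the populations removes the dependence on $U$, but gives up the containment in $\mathcal P_{\rm LCUT}$.

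**Proposition 2.** *For every planar instance, $q\ge1$, and $\eta\in(0,1]$, there is a correct linear formulation of size $2^{O(q)}n^4/\eta^2$ whose projection lies between $\mathcal P_{\rm SP}$ and $\mathcal P_{\rm CUT}$. It satisfies Theorem 1(b) with the population range replaced by $[L-\eta U,(1+\eta+k/q)U]$. In particular, its error is at most $1/q$.*

**Proof.** Let $\Delta:=\lceil\eta U/n\rceil$, and set

$$p'_v:=\lfloor p_v/\Delta\rfloor,\qquad L':=(L-\eta U)/\Delta,\qquad U':=\lfloor U/\Delta\rfloor.$$

Then $1\le U'\le n/\eta$. Keep the Hess constraints and the corridors, but construct (3b)–(3d) and (5b) from $p'$, $L'$, and $U'$. The size bound follows as in Theorem 2.

Because $n(\Delta-1)\le\eta U$, every $D\subseteq V$ satisfies

$$\Delta p'(D)\le p(D)\le\Delta p'(D)+\eta U.$$

Hence, $p(D)\in[L,U]$ implies $p'(D)\in[L',U']$, which in turn implies $p(D)\in[L-\eta U,(1+\eta)U]$.

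By the first implication, the proof of Lemma 1 shows that the projection contains $\mathcal P_{\rm SP}$. The same proof gives (2) whenever $C$ meets every $a,b$-path, so the projection lies in $\mathcal P_{\rm CUT}$. Correctness follows. By the second implication, the proof of Lemma 2 gives (6) with the stated population range. □

### 4.3. A Lower Bound for All Formulations

We now show that the exponential dependence on $q$ is necessary, even with small populations and a tight population tolerance. The proof is given in Appendix B.

**Theorem 3.** *There are constants $\beta,\gamma,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every $n\ge\beta/\varepsilon^2$, there is a feasible planar instance with $n$ vertices, positive populations, $k=O(1/\varepsilon^2)$, $L=200n$, and $U=201n$ on which every linear or semidefinite formulation with error at most $\varepsilon$ has size at least $2^{\gamma/\varepsilon}$.*

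**Corollary 2.** *Every planar instance has a linear formulation of size $n^{O(1)}$ with error at most $1/\log_2n$. Conversely, for every fixed $c>0$ and all large $n$, there is a planar instance with $n$ vertices on which every linear or semidefinite formulation of size at most $n^c$ has error greater than $\gamma/(2c\log_2n)$.*

**Proof.** For the first statement, use Proposition 2 with $q=\lceil\log_2n\rceil$ and $\eta=1$. For the second, use Theorem 3 with $\varepsilon=\gamma/(2c\log_2n)$. Error at most $\varepsilon$ would require size at least $n^{2c}$. □

## 5. Conclusion

On planar graphs, the ranking of Validi et al. (2022) continues beyond LCUT with formulations whose fractional districts come arbitrarily close to mixtures of connected sets. The price of error $\varepsilon$ is a factor $2^{\Theta(1/\varepsilon)}$ in the worst case, whether linear or semidefinite constraints are used.

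Two questions remain. First, although the error bound does not depend on $k$, the comparison with the set partition bound in Corollary 1 takes $q\ge k/\varepsilon$. We do not know whether the factor $k$ is necessary there. Second, our models are too large to write out for tract-level instances. Optimizing over the districts that generate $\mathcal K(\Gamma_i,b)$ is a dynamic program, so it may be more practical to use these cones to generate cuts.

## Appendix A. An Exact Formulation for Small Treewidth

Here we prove Proposition 1. The states follow Dorn et al. (2010), and the linear system follows Martin et al. (1990).

**The decomposition.** Double every edge of $\Gamma$. This preserves planarity and the connected sets, and it removes all bridges. The resulting multigraph has branchwidth at most $\omega+1$ (Robertson and Seymour 1991).

Every connected, loopless, bridgeless multigraph drawn on the sphere has a sphere cut decomposition whose width equals its branchwidth, and one can be found in polynomial time (Seymour and Thomas 1994, Dorn et al. 2010; see theorem 4.13 of Marx and Pilipczuk 2015). Rooting this decomposition gives a binary tree with root $\rho$ and $O(N)$ nodes whose leaves correspond to the edges.

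For a node $t$, let $F_t$ be the subgraph formed by the edges at or below $t$, and let $V_t$ be its vertex set. Let $M_t$ contain the vertices of $V_t$ that are incident to an edge outside $F_t$. The sphere cut property says that, for $t\ne\rho$, we have $|M_t|\le\omega+1$ and $F_t$ is drawn in a closed disk with $M_t$ on its boundary.

Set $B_t:=M_t\cup(\{b\}\cap V_t)$, so that $B_\rho=\{b\}$. If $t$ has children $t'$ and $t''$, then

$$V_{t'}\cap V_{t''}\subseteq B_{t'}\cap B_{t''},\qquad B_t\cap V_{t'}\subseteq B_{t'},\qquad B_t\cap V_{t''}\subseteq B_{t''}.\tag{A.1}$$

Define $R_t:=(B_{t'}\cup B_{t''})\setminus B_t$ at internal nodes and $R_t:=V_t\setminus B_t$ at leaves. By (A.1),

$$V_t\setminus B_t=(V_{t'}\setminus B_{t'})\sqcup(V_{t''}\setminus B_{t''})\sqcup R_t.\tag{A.2}$$

Hence, the sets $R_t$ partition $V(\Gamma)\setminus\{b\}$.

**States.** Call $S\subseteq V_t$ *admissible at $t$* if every component of $F_t[S]$ meets $B_t$ and $p(S\setminus B_t)\le U$. Its *state* is $(X,\Pi,\ell)$, where $X=S\cap B_t$, $\Pi$ is the partition of $X$ given by the components of $F_t[S]$, and $\ell=p(S\setminus B_t)$. The states at $t$ are the states of its admissible sets.

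A root state is *accepting* if $X=\{b\}$ and $L\le p_b+\ell\le U$. The admissible sets with accepting states are exactly the sets that generate $\mathcal K(\Gamma,b)$.

**Claim A.1.** *Each node has $2^{O(\omega)}U$ states.*

**Proof.** This is clear at the root. At any other node, $X$ has at most $2^{\omega+2}$ values and $\ell$ has at most $U+1$. Two disjoint paths in a disk cannot join interleaved pairs of boundary points. Thus, the restriction of $\Pi$ to $X\cap M_t$ is noncrossing. Noncrossing partitions are counted by the Catalan numbers, so there are at most $4^{\omega+1}$ such restrictions. There are at most $\omega+2$ ways to add $b$ to one of them. □

**Transitions.** A *transition* at a leaf $t$ is an admissible set $S$. Its *output* is the state of $S$, and it *records* the vertices of $S\cap R_t$.

A transition at an internal node $t$ is a pair of *input* states, $(X',\Pi',\ell')$ at $t'$ and $(X'',\Pi'',\ell'')$ at $t''$, that satisfies three conditions:

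1. $X'$ and $X''$ agree on $V_{t'}\cap V_{t''}$;
2. every class of $\Pi'\vee\Pi''$ meets $B_t$, where $\Pi'\vee\Pi''$ is the partition of $X'\cup X''$ obtained by repeatedly merging intersecting classes; and
3. $\ell:=\ell'+\ell''+p((X'\cup X'')\cap R_t)$ is at most $U$.

Its output consists of the set $(X'\cup X'')\cap B_t$, the restriction of $\Pi'\vee\Pi''$ to this set, and $\ell$. It records the vertices of $(X'\cup X'')\cap R_t$.

**Claim A.2.** *A set $S\subseteq V_t$ is admissible at an internal node $t$ if and only if $S\cap V_{t'}$ and $S\cap V_{t''}$ are admissible and their states form a transition. In that case, the transition outputs the state of $S$ and records $S\cap R_t$.*

**Proof.** Suppose that $S$ is admissible. By (A.1), a component of $F_{t'}[S\cap V_{t'}]$ that misses $B_{t'}$ also misses $V_{t''}$ and $B_t$. It would therefore be a component of $F_t[S]$ that misses $B_t$, which is impossible. Together with (A.2), this shows that $S\cap V_{t'}$ is admissible. The same argument applies to $t''$.

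Now let $S$ be any set whose two restrictions are admissible. Their states satisfy condition 1. By (A.1), the components of $F_t[S]$ correspond to the classes of $\Pi'\vee\Pi''$. By (A.2), $\ell=p(S\setminus B_t)$. Conditions 2 and 3 therefore say exactly that $S$ is admissible. The output and the recorded set are as stated because $X'\cup X''=S\cap(B_{t'}\cup B_{t''})$. □

If admissible sets $S'$ at $t'$ and $S''$ at $t''$ have states that form a transition, then $S'\cup S''$ restricts to $S'$ and $S''$ by condition 1 and (A.1). Claim A.2 thus shows that the states at each node are exactly the outputs of its transitions. They can be generated from the leaves upward. By Claim A.1, there are $2^{O(\omega)}NU^2$ transitions in total.

**The linear system.** Introduce a variable $z_\tau\ge0$ for each transition $\tau$, omitting root transitions whose outputs are not accepting. For each $t\ne\rho$ and each state $\sigma$ at $t$, impose

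$$\sum_{\substack{\tau\text{ at }t\\\text{with output }\sigma}}z_\tau=\sum_{\substack{\tau\text{ at the parent of }t\\\text{with input }\sigma\text{ at }t}}z_\tau.\tag{A.3}$$

Define $y$ by

$$y_b=\sum_{\tau\text{ at }\rho}z_\tau,\qquad y_v=\sum_{\tau\text{ records }v}z_\tau\quad\forall v\ne b.\tag{A.4}$$

**Proof of Proposition 1.** Let $S$ be one of the sets that generate $\mathcal K(\Gamma,b)$. By Claim A.2, its restrictions determine one transition at each node. The indicator vector $z^S$ of these transitions satisfies (A.3). Because the sets $R_t$ partition $V(\Gamma)\setminus\{b\}$, Equations (A.4) map $z^S$ to $\chi^S$.

Conversely, let $z\ge0$ be a nonzero solution of (A.3). Summing (A.3) over $\sigma$ shows that every node carries the same total value. Some root transition therefore has positive value. Select it and proceed downward. At each node, (A.3) provides a transition of positive value whose output is the input required by the parent.

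Take unions of the sets selected at the leaves, from the leaves upward. By Claim A.2 and the observation following it, the result is a generating set $S$ whose transitions are exactly those selected. Subtract from $z$ the largest multiple of $z^S$ that preserves nonnegativity. The remainder satisfies (A.3) and has smaller support. By induction, $z$ is a nonnegative combination of vectors $z^S$, so $y\in\mathcal K(\Gamma,b)$. □

## Appendix B. Proof of the Lower Bound

We use two results from the literature. For a matrix $A$ over $\mathbb F_2$, a right-hand side $r$, and an assignment $u$, let $\operatorname{sat}_r(u)$ be the number of equations of $Au=r$ that hold. Let $\operatorname{opt}(r):=\max_u\operatorname{sat}_r(u)$.

**Lemma B.1** (Pelleriti and Pokutta 2026, main theorem 3(i), with guarantees $(4/5,3/5)$). *There are constants $d$ and $\kappa>0$ such that, for every large integer $\nu$, some binary matrix $A$ with $m=d\nu$ rows, $3\nu$ columns, three ones per row, and $d$ ones per column has the following property. Suppose that a polyhedron or spectrahedron $P$ contains a point $\pi_u$ for each assignment $u$ and admits an affine function $\phi_r$ for each $r\in\mathbb F_2^m$ such that*

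1. *$\phi_r(\pi_u)=\operatorname{sat}_r(u)$ for all $r$ and $u$; and*
2. *$\phi_r\le4m/5$ on $P$ whenever $\operatorname{opt}(r)\le3m/5$.*

*Then $P$ has size at least $e^{\kappa\nu}$.*

Let $\operatorname{vc}(F)$ denote the minimum size of a vertex cover of $F$.

**Lemma B.2** (Garey et al. 1976, theorem 2.7; see also van Geffen et al. 2018, section 3). *There are a constant $g_0$ and a plane graph, called the gadget, with terminals $v_1,v_2,v_1',v_2'$ in this order on its outer face, that have the following property. Let $\{a_1,a_1'\}$ and $\{a_2,a_2'\}$ be disjoint edges of any graph $F$. Replace them by a copy of the gadget and the edges $\{a_j,v_j\}$ and $\{a_j',v_j'\}$, $j=1,2$. The resulting graph has vertex cover number $\operatorname{vc}(F)+g_0$.*

**A planar vertex cover instance.** Take $A$ from Lemma B.1. Let $H$ be its usual conflict graph. For each row, $H$ has eight vertices, one for each assignment to the three variables of that row. Two vertices are adjacent if they disagree on a variable. Then $H$ has $8m$ vertices and bounded degree.

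Let $I_u$ be the stable set of vertices that agree with $u$. Let $W_r$ be the set of vertices that satisfy their own equation when the right-hand side is $r$. A stable set in $H[W_r]$ consists of mutually consistent assignments that satisfy distinct equations. Hence,

$$|W_r\cap I_u|=\operatorname{sat}_r(u),\qquad|W_r|-\operatorname{vc}(H[W_r])=\operatorname{opt}(r).\tag{B.1}$$

Draw $H$ with its vertices on a circle and its edges as chords, no three of which meet at an interior point. There are $O(m^2)$ crossings. Replace them one at a time by gadgets. Crossing edges are disjoint initially, and this remains true after each replacement.

Let $H'$ be the resulting plane graph, let $J$ be its set of gadget vertices, and let $g$ be $g_0$ times the number of crossings. For some constant $c_1$,

$$|V(H')|+|E(H')|\le c_1m^2.\tag{B.2}$$

**Claim B.1.** *For every $W\subseteq V(H)$, we have $\operatorname{vc}(H'[W\cup J])=\operatorname{vc}(H[W])+g$. Moreover, every vertex cover of $H$ extends to a vertex cover of $H'$ by adding at most $g$ vertices of $J$.*

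**Proof.** Attaching a new leaf to every vertex of a set $Y$ in a graph $F$ gives a graph with vertex cover number $|Y|+\operatorname{vc}(F-Y)$. Do this in both $H$ and $H'$ with $Y=V(H)\setminus W$. The second graph arises from the first by the same replacements as before. Lemma B.2 now gives the first assertion.

For the second assertion, it suffices to treat one replacement. Given a vertex cover, choose an endpoint of each replaced edge that belongs to it. Consider the graph consisting only of these two edges and a new leaf at each chosen endpoint. Its vertex cover number is two. By Lemma B.2 and the preceding observation about leaves, the gadget together with the two unchosen endpoints has a vertex cover of size $g_0$.

In that graph the unchosen endpoints are leaves, so we may exchange them for their neighbors in the gadget. This gives at most $g_0$ gadget vertices that cover every new edge not incident to a chosen endpoint. Add them to the given cover. □

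**The districting instance.** Construct $G$ from $H'$ as follows.

1. In each face, place a *face vertex* adjacent to all vertices of $H'$ on the boundary of that face. Let $b$ be one of the face vertices.
2. Subdivide each edge of $H'$ by an *edge vertex*.
3. Attach a leaf $v^*$ to each $v\in V(H')$.
4. Attach further leaves to $b$ until there are $n$ vertices.

The graph is planar, and the first three steps use $O(m^2)$ vertices. Give $b$ and every $v^*$ population $200n$, and give all other vertices population one. Set $k=1+|V(H')|$, $L=200n$, and $U=201n$.

**Claim B.2.** *For every vertex cover $C$ of $H'$, there is a feasible plan with a district centered at $b$ that contains every edge vertex and meets $V(H')$ exactly in $C$.*

**Proof.** Let this district consist of $C$, all face and edge vertices, and the leaves added in step 4. The faces on the two sides of an edge of $H'$ are both adjacent to an endpoint of that edge in $C$. The dual of a plane graph is connected, so all face vertices lie in one component of the district. Each vertex of $C$ is adjacent to a face vertex, each edge vertex is adjacent to a vertex of $C$, and each leaf from step 4 is adjacent to $b$. Thus, the district is connected.

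The district centered at $v^*$ is $\{v^*\}$ if $v\in C$ and $\{v,v^*\}$ otherwise. Every district has exactly one vertex of population $200n$ and fewer than $n$ other vertices, so the population bounds hold. □

**Proof of Theorem 3.** Set $\nu:=\lfloor1/(5c_1d\varepsilon)\rfloor$, so that

$$\varepsilon c_1m^2\le m/5.\tag{B.3}$$

For small $\varepsilon$, Lemma B.1 applies to this $\nu$. For a suitable constant $\beta$, the instance above exists whenever $n\ge\beta/\varepsilon^2$, and $k=O(1/\varepsilon^2)$.

Consider a formulation for this instance with size $s$ and error at most $\varepsilon$. Obtain $P$ by adding the constraints

$$x_{bb}=1,\qquad x_{eb}=1\ \text{ for every edge vertex }e,\qquad\sum_{v\in J}x_{vb}\le g.\tag{B.4}$$

Then $P$ has size at most $s+1$. Define

$$\phi_r:=\sum_{v\in W_r}(1-x_{vb}).$$

We verify the two conditions of Lemma B.1.

For each assignment $u$, extend the vertex cover $V(H)\setminus I_u$ by Claim B.1, and take the plan given by Claim B.2. This plan satisfies (B.4), so it lifts to a point $\pi_u\in P$. By (B.1), $\phi_r(\pi_u)=|W_r\cap I_u|=\operatorname{sat}_r(u)$. This is the first condition.

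Now take any point of $P$. By the error bound and $x_{bb}=1$, there is a random set $D\in\mathcal C_b$ with $|\Pr(v\in D)-x_{vb}|\le\varepsilon$ for all $v$. In particular, each edge vertex is missing from $D$ with probability at most $\varepsilon$.

If an edge vertex belongs to $D$, then so does one of its two neighbors, because $D$ is connected and contains $b$. Thus, $D\cap(W_r\cup J)$ becomes a vertex cover of $H'[W_r\cup J]$ after adding at most one vertex for each missing edge vertex. Taking expectations, we obtain

$$\begin{aligned}\operatorname{vc}(H[W_r])+g&=\operatorname{vc}(H'[W_r\cup J])\\&\le\sum_{v\in W_r\cup J}(x_{vb}+\varepsilon)+\varepsilon|E(H')|\\&\le\sum_{v\in W_r}x_{vb}+g+m/5.\end{aligned}$$

The equation holds by Claim B.1, and the last inequality holds by (B.2)–(B.4). By (B.1), it follows that $\phi_r\le\operatorname{opt}(r)+m/5$ on $P$. This gives the second condition.

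Lemma B.1 now yields $s+1\ge e^{\kappa\nu}$. Because $\nu=\Theta(1/\varepsilon)$, we have $s\ge2^{\gamma/\varepsilon}$ for a constant $\gamma>0$ and all sufficiently small $\varepsilon$. □
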